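# THE BANACH SPACES IN WHICH MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES ON BOUNDED SETS ARE UNIFORMLY SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces $E$ in which monotone Lipschitz variational inequalities on bounded closed convex sets can be solved to a prescribed gap with a number of operator evaluations depending only on $E$, the gap, the Lipschitz constant and the diameter. The criterion is the vanishing of a constant defined by linear operators. Reflexivity is neither necessary nor sufficient, and every space of type 2 qualifies. One hybrid algorithm, which needs no Bregman function, has such a bound whenever any method does; our bound for it is of tower type. For operators defined on the whole space we also compute the exact worst-case value of the infimum of the gap. For these operators, approximate solutions on bounded sets always exist if and only if every bounded skew operator from $E$ to $E^*$ is weakly compact.

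*2020 Mathematics Subject Classification:* 47H05, 47J20, 47J25, 46B07, 90C60.

*Keywords and phrases:* Variational inequality; hybrid algorithm; oracle complexity; skew operator; nonreflexive Banach space.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$ and closed unit ball $B_E$, and $C\subset E$ is nonempty, bounded, closed and convex. Given $A:C\to E^*$, the *variational inequality problem* asks for $x\in C$ with
$$\langle Ax,u-x\rangle\ge0,\quad\forall u\in C.\tag{1}$$
We use the following terms.

– $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$.

– $A$ is *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$.

– A bounded linear operator $K:E\to E^*$ is *skew* if $\langle Kx,x\rangle=0$ for all $x$.

Accuracy is measured by the usual *gap* $G_A(x)=\sup_{u\in C}\langle Au,x-u\rangle\ge0$. If $A$ is monotone and $L$-Lipschitz and $\operatorname{diam}C\le D$, then
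$$G_A(x)\le\sup_{u\in C}\langle Ax,x-u\rangle\le t^{-1}G_A(x)+tLD^2,\quad 0<t\le1.\tag{2}$$
The second inequality follows by testing the gap at $x+t(u-x)$. Thus a small gap means that (1) holds approximately. Rescaling to $L=D=1$ divides the gap by $LD^2$.

The extragradient method of Korpelevich [13] was carried over to normed spaces by Nemirovski [15], who obtained a gap $O(1/N)$ from $N$ evaluations by means of a strongly convex function. Uniformly convex functions give slower rates; see [17] for mirror descent and [22] for recent results in $\ell_p$. Hybrid methods, such as the shrinking projection method of [21], have also been extended to Banach spaces. In particular, Ali, Hamza and Harbau [1] proposed an inertial Bregman hybrid algorithm with the aim of passing from 2-uniformly convex spaces to reflexive ones.

The analysis in [1] again uses a strongly convex function that is bounded on bounded sets. A uniformly convex function with this boundedness exists only on superreflexive spaces [4]. In online learning such functions are essentially unavoidable [20]. This leads to the question: *which property of the space does problem (1) itself require?* One might expect reflexivity or superreflexivity. We show that, for a uniform bound on the number of evaluations, the answer is neither.

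For $m\ge2$, let $\lambda_m(E)$ be the supremum of the numbers $\theta$ for which there are $y_1,\dots,y_m\in B_E$ and a linear operator $B:\operatorname{span}\{y_i\}\to E^*$ with $\|B\|\le1$ and
$$\langle By_j,y_i\rangle-\langle By_i,y_j\rangle\ge2\theta,\quad 1\le i<j\le m.\tag{3}$$
Define $\kappa_m(E)$ in the same way, with $B$ defined on all of $E$. Both sequences are nonincreasing, and their limits satisfy $0\le\kappa(E)\le\lambda(E)\le1$.

We prove two main results.

– Monotone Lipschitz problems on bounded subsets of $E$ admit a uniform bound on the number of evaluations, at every accuracy, if and only if $\lambda(E)=0$ (Theorem 3.3). Only evaluations of $A$ are counted, and the lower bound also holds for randomized methods.

– Among monotone $1$-Lipschitz operators defined on all of $E$, the supremum of $\inf_CG_A$ is already reached over affine operators with skew linear part, and it is given by an exact formula (Theorem 3.4).

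The second result has linear predecessors. Gossez [8] found a pathological skew operator on $\ell_1$, and Bauschke and Borwein [2] showed that the skew part decides whether a bounded linear monotone operator is of type (D). Corollary 5.3 shows that a space without linear counterexamples has no nonlinear Lipschitz ones either. As far as we know, both characterizations are new.

## 2. Preliminaries

**Definition 2.1.** A *method* knows $E$ and $C$. It successively chooses points $x\in C$, receives the exact values $Ax\in E^*$, and finally returns a point of $C$. Each choice may depend on all earlier values. All other operations, including metric and Bregman projections, are free.

The space $E$ is *uniformly solvable* if for each $\varepsilon>0$ there is $N$ with the following property. For every $C$ of diameter at most $1$, some deterministic method uses at most $N$ evaluations and returns a point of gap at most $\varepsilon$, for every monotone $1$-Lipschitz $A:C\to E^*$.

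**Definition 2.2.** We also write $\langle x^*,v\rangle$ when $v\in E^{**}$, so that $\langle K^*v,x\rangle=\langle Kx,v\rangle$. With $\widetilde C$ denoting the weak\* closure of $C$ in $E^{**}$, put
$$\omega(C)=\sup\{\langle K^*v,v\rangle:\ v\in\widetilde C,\ K:E\to E^*\text{ skew},\ \|K\|\le1\}.$$

The first lemma is Lindenstrauss's linearization argument (see [3, Chapter 7]).

**Lemma 2.3.** *Let $F:E\to E^*$ be $1$-Lipschitz, let $x\in E$, and let $B$ be a linear map from a subspace $Y$ into $E^*$. Suppose that $(F(x+th)-F(x))/t\to Bh$ weak\* as $t\downarrow0$, for each $h\in Y$. Then $B$ has a linear extension $E\to E^*$ of norm at most $1$.*

*Proof.* Let $f(h)$ be the weak\* limit of $n(F(x+h/n)-F(x))$ along a free ultrafilter. Then $f$ is $1$-Lipschitz on $E$ and equals $B$ on $Y$. Take invariant means on the abelian groups $E$ and $Y$, and define, in the weak\* sense,
$$Th=\operatorname{mean}_{z\in E}\operatorname{mean}_{y\in Y}\,[f(z+y+h)-f(z+y)].$$
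Invariance in $z$ makes $T$ additive. Since $\|Th\|\le\|h\|$, it is linear. For each $z$ the map $y\mapsto f(z+y)-By$ is bounded on $Y$. Hence, for $h\in Y$, invariance in $y$ shows that the inner mean equals $Bh$. □

Let $\Sigma_r$ be the simplex of probability vectors in $\mathbb R^r$. The operator in the next lemma is the linear part of the interpolant of Crouzeix and Raviart [7].

**Lemma 2.4.** *Let $F:\operatorname{conv}\{v_1,\dots,v_{r+1}\}\to E^*$ be $1$-Lipschitz. Let $M_a$ be the mean of $F(\sum_i\xi_iv_i)$ for $\xi$ uniform on the face $\{\xi_a=0\}$ of $\Sigma_{r+1}$. There is a linear operator $B:\operatorname{span}\{v_a-v_b\}\to E^*$ with $\|B\|\le1$ and*
$$B(v_a-v_b)=r(M_b-M_a)\quad\text{for all }a,b.\tag{4}$$
*If $F$ is defined and $1$-Lipschitz on $E$, then $B$ extends to $E$ with norm at most $1$.*

*Proof.* Let $g$ be a real Lipschitz function on $\Sigma_{r+1}$. It is differentiable almost everywhere. The segments parallel to $e_a-e_b$ run from the face $\{\xi_a=0\}$ to the face $\{\xi_b=0\}$. Integration along them shows that the mean of $Dg(\xi)(e_a-e_b)$ equals $c(g_b-g_a)$, where $g_a$ is the mean of $g$ on $\{\xi_a=0\}$ and $c$ does not depend on $g$. The choice $g(\xi)=\xi_a$ gives $c=r$. By linearity, the mean of $Dg(\xi)t$ is $-r\sum_it_ig_i$ whenever $\sum_it_i=0$.

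Apply this to $g(\xi)=\langle F(\sum_i\xi_iv_i),y\rangle$ with $y\in B_E$. Since $|Dg(\xi)t|\le\|\sum_it_iv_i\|$, we obtain
$$\Big\|r\sum_it_iM_i\Big\|\le\Big\|\sum_it_iv_i\Big\|.$$
So $B(\sum_it_iv_i)=-r\sum_it_iM_i$ defines the required operator.

For the last assertion, consider $h\mapsto\mathbb E F(h+\sum_i\xi_iv_i)$, with $\xi$ uniform on $\Sigma_{r+1}$. By dominated convergence it satisfies the hypothesis of Lemma 2.3 at $0$. □

The last lemma uses the averaging technique of Brunel and Sucheston [5].

**Lemma 2.5.** *Suppose that $\lambda=\lambda(E)>0$, and put $\Lambda=6\lambda^{-3}$. For each $n$ there are $x_1,\dots,x_n\in B_E$ and $F_0,\dots,F_n\in E^*$ of norm at most $\Lambda$ such that*

*(i) $\langle F_l,x_i\rangle=1$ for $i\le l$, and $\langle F_l,x_i\rangle=0$ for $i>l$;*

*(ii) $\|\sum_ia_iF_{\pi(i)}\|\le\Lambda\|\sum_ia_ix_i\|$ for every $a\in\mathbb R^n$ and every nondecreasing $\pi:\{1,\dots,n\}\to\{0,\dots,n\}$.*

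*Proof.* Fix a small $\eta>0$ and an integer $s\ge2n/\eta$. Constants in $O(\cdot)$ depend only on $n$ and $\lambda$. There are arbitrarily long sequences satisfying (3) with $2\theta=\lambda$. By Ramsey's theorem we may take one of length $(n+1)(s+n)+n$ with two further properties.

– There are $\alpha,\beta\in[-1,1]$ with $\alpha-\beta\ge\lambda$ such that $|\langle By_j,y_i\rangle-\alpha|\le\eta$ and $|\langle By_i,y_j\rangle-\beta|\le\eta$ for $i<j$.

– For each $a\in\mathbb R^n$, the number $\|\sum_ka_ky_{i_k}\|$ varies by at most $\eta\|a\|_1$ over all $i_1<\dots<i_n$.

Finitely many colours suffice for the second property, because these functions of $a$ are uniformly bounded and $1$-Lipschitz on the unit ball of $\ell_1^n$.

Split the sequence, in order, as $J_0,x_1,J_1,\dots,x_n,J_n$, where each block $J_l$ has $s+n$ terms. Let $z_l$ be the average of the first $s$ terms of $J_l$, and set
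$$e=\frac{Bz_n-Bz_0}{\alpha-\beta},\qquad F_l'=\frac{Bz_l-\beta e}{\alpha-\beta}.$$
Then $\|e\|\le2/\lambda$, $\|F'_l\|\le3/\lambda^2$ and $\langle e,x_i\rangle=1+O(\eta)$. The functionals $F_l'$ satisfy (i) up to $O(\eta)$.

For $x=\sum_ia_ix_i$ we have $\langle F'_l-F'_{l-1},x\rangle=a_l+O(\eta)\|a\|_1$. Hence $\|a\|_1=O(\|x\|)$ when $\eta$ is small. By the Hahn–Banach theorem there are $F_l$ satisfying (i) exactly, with $\|F_l-F'_l\|=O(\eta)$.

Given $\pi$ and $0\le t<s$, take the $(t+i)$-th term of $J_{\pi(i)}$ for $i=1,\dots,n$. These terms occur in increasing order. Averaging over $t$ gives
$$\Big\|\sum_ia_iz_{\pi(i)}\Big\|\le\|x\|+(\eta+2n/s)\|a\|_1\le(1+O(\eta))\|x\|.$$
Also $|\sum_ia_i|\le(2/\lambda+O(\eta))\|x\|$. Therefore
$$\Big\|\sum_ia_iF_{\pi(i)}\Big\|\le\big(\lambda^{-1}+4\lambda^{-3}+O(\eta)\big)\|x\|,$$
and a sufficiently small $\eta$ completes the proof. □

## 3. Main results

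The following algorithm shrinks the feasible set, as in [21]. Its cuts are made at averages of earlier iterates. When nothing is left, the cuts yield an accuracy certificate in the sense of [16].

**Theorem 3.1.** *Let $\operatorname{diam}C\le1$, let $A:C\to E^*$ be monotone and $1$-Lipschitz, and let $\varepsilon,\delta>0$. With $\nu_n=\lceil2n^2/\delta\rceil$, define*
$$\begin{cases}
x_0\in C_1=C;\\
x_n\in C_n\ \text{ with }\ \langle Ax_0,x_n\rangle\le\inf_{u\in C_n}\langle Ax_0,u\rangle+\delta;\\
W_n=\{\sum_{i=1}^n\xi_ix_i:\ \xi\in\Sigma_n,\ \nu_n\xi\in\mathbb Z^n\};\\
C_{n+1}=\{u\in C_n:\ \langle Aw,w-u\rangle\ge\varepsilon\ \ \forall w\in W_n\},
\end{cases}\tag{5}$$
*and stop when $C_{n+1}=\emptyset$.*

*(i) If (5) stops, it yields, without further evaluations, a point $\bar x\in C$ with $G_A(\bar x)\le\varepsilon$.*

*(ii) If $\varepsilon>\lambda_m(E)+3\delta$, then (5) stops after a number of evaluations bounded in terms of $m$ and $\delta$ only.*

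*(iii) If $A$ is the restriction of a $1$-Lipschitz map $E\to E^*$, then (ii) holds with $\kappa_m(E)$ in place of $\lambda_m(E)$.*

*Proof.* **Step 1.** We prove (i). Suppose that $C_{n+1}=\emptyset$, and put $W=W_1\cup\dots\cup W_n$. The convex set $\{(\langle Aw,w-u\rangle)_{w\in W}:u\in C\}$ misses $[\varepsilon,\infty)^W$. Separation in $\mathbb R^W$ gives a probability vector $(p_w)$, determined by $C$ and the known values, such that
$$\sum_{w\in W}p_w\langle Aw,w-u\rangle\le\varepsilon,\quad\forall u\in C.\tag{6}$$
By monotonicity, $\langle Au,w-u\rangle\le\langle Aw,w-u\rangle$. So $\bar x=\sum_wp_ww$ has gap at most $\varepsilon$.

**Step 2.** We extend the cuts to whole simplices. Translate so that $x_0=0$, and put $F=A-Ax_0$. Then $\|x\|\le1$ and $\|Fx\|\le1$ on $C$. Suppose that $x_1,\dots,x_n$ have been produced.

For $1\le i<j\le n$ we have $x_j\in C_i$, and so $\langle Ax_0,x_i-x_j\rangle\le\delta$. Hence $\langle Fw,w-x_j\rangle\ge\varepsilon-\delta$ for $w\in W_{j-1}$. Rounding coefficients shows that $W_i$ is a $\delta/(2i)$-net of $\operatorname{conv}\{x_1,\dots,x_i\}$. The function $x\mapsto\langle Fx,x-x_j\rangle$ is $2$-Lipschitz on $C$. Therefore
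$$\langle Fx,x-x_j\rangle\ge\varepsilon-2\delta,\quad\forall x\in\operatorname{conv}\{x_1,\dots,x_{j-1}\}.\tag{7}$$

**Step 3.** We average (7). Let $r=\max\{2,\lceil(2m+8)/\delta\rceil\}$. For $S=\{s_1<\dots<s_r\}\subset\{1,\dots,n\}$, let $X=\sum_k\xi_kx_{s_k}$ with $\xi$ uniform on $\Sigma_r$. Put
$$M(S)=\mathbb E\,FX,\qquad H_S(k)=\langle M(S),x_{s_k}\rangle\in[-1,1].$$
For fixed $k$, write $X=\xi_kx_{s_k}+(1-\xi_k)X'$, where $X'\in C$ is independent of $\xi_k$. We have $\|X-X'\|\le\xi_k$, $\mathbb E\xi_k=1/r$ and $\mathbb E\xi_k^2\le2/r^2$. Thus
$$\mathbb E\big[\xi_k\langle FX,x_{s_k}\rangle\big]\le\frac1r\,\mathbb E\langle FX',x_{s_k}\rangle+\frac2{r^2}\le\frac1rH_S(k)+\frac3{r^2}.$$
Summing over $k$ and using (7), we get, for $j>s_r$,
$$\varepsilon-2\delta\le\frac1r\sum_{k=1}^rH_S(k)-\langle M(S),x_j\rangle+\frac3r.\tag{8}$$

**Step 4.** We extract a linear operator. Colour $S$ by the vector $(\lfloor r^2H_S(k)\rfloor)_{k\le r}$. There are at most $(2r^2+1)^r$ colours. By Ramsey's theorem there is $n_0(r)$ such that, if $n\ge n_0(r)$, some set of $r+1$ indices has all its $r$-subsets of the same colour.

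Assume $n\ge n_0(r)$, and denote the corresponding iterates, in order, by $v_1,\dots,v_{r+1}$. Let $M_a$ and $B$ be given by Lemma 2.4, and put $H(k)=\langle M_{r+1},v_k\rangle$ for $k\le r$. When $v_a$ is deleted, $v_j$ has rank $j$ if $a>j$, and rank $j-1$ if $a<j$. Consequently,
$$|\langle M_a,v_j\rangle-H(j)|\le r^{-2}\ \ (a>j),\qquad|\langle M_a,v_j\rangle-H(j-1)|\le r^{-2}\ \ (a<j).\tag{9}$$
By (4), $\|M_{r+1}-M_1\|\le1/r$. Hence (9) gives $\langle M_{r+1},v_{r+1}\rangle\ge H(r)-2/r$. Put $d_j=r(H(j-1)-H(j))$ for $2\le j\le r$. Then (8) yields
$$\varepsilon-2\delta-\frac5r\le\frac1r\sum_{k=1}^r\big(H(k)-H(r)\big)=\frac1{r^2}\sum_{j=2}^r(j-1)d_j.\tag{10}$$

**Step 5.** We bound the numbers $d_j$. Let $y_j=v_j-v_1\in B_E$. For $2\le j<k\le r+1$,
$$\langle By_k,y_j\rangle-\langle By_j,y_k\rangle=\langle B(v_k-v_1),v_j\rangle+\langle B(v_1-v_j),v_k\rangle+\langle B(v_j-v_k),v_1\rangle.$$
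By (4) and (9), the three terms on the right are within $2/r$ of $d_j$, $0$ and $0$, respectively. In particular, $d_j\le1+2/r\le2$ and
$$\langle By_k,y_j\rangle-\langle By_j,y_k\rangle\ge d_j-6/r.$$
By the definition of $\lambda_m(E)$, fewer than $m$ indices $j$ satisfy $d_j-6/r>2\lambda_m(E)$. The weights $(j-1)/r^2$ in (10) are at most $1/r$, and their sum is at most $1/2$. Therefore
$$\varepsilon-2\delta-\frac5r\le\lambda_m(E)+\frac3r+\frac{2m}r.$$
This gives $\varepsilon\le\lambda_m(E)+3\delta$, contrary to the hypothesis of (ii). So (5) produces fewer than $n_0(r)$ iterates, and uses at most $1+\sum_{n<n_0(r)}(\nu_n+1)^n$ evaluations.

In case (iii), Lemma 2.4 provides $B$ on all of $E$, and the same argument applies with $\kappa_m(E)$. □

For the converse we hide a solution in a chain of nested intervals, in the tradition of [17]. The main task is to keep the operator monotone, with a Lipschitz constant independent of the length of the chain.

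**Theorem 3.2.** *Suppose that $\lambda(E)>0$, and let $N\ge1$. There is a polytope $C\subset E$ of diameter at most $1$ with the following property. For every method, possibly randomized, that uses fewer than $N$ evaluations, there is a monotone $1$-Lipschitz $A:C\to E^*$, with a zero in $C$, for which the output has gap at least $10^{-5}\lambda(E)^6$ with probability at least $1/2$.*

*Proof.* **Step 1.** We construct the operators. Put
$$\eta=\frac1{8N},\qquad\tau_m=e^{-(N+1-m)/\eta}\ \ (0\le m\le N),\qquad b=\lceil2N/\tau_0\rceil,\qquad n=b^N.$$
Take $x_i$, $F_l$ and $\Lambda$ from Lemma 2.5. Let $C=\operatorname{conv}\{x_i\}$ and $Y=\operatorname{span}\{x_i\}$. We rescale at the end.

Let $I_0=\{1,\dots,n\}$. For $m=1,\dots,N$, divide $I_{m-1}$ into $b$ equal intervals and let $I_m$ be one of them. Write $I_m=\{l_m+1,\dots,r_m\}$, and set
$$f_m=F_{l_m},\qquad g_m=F_n-F_{r_m},\qquad\mu_m=F_{r_m}-F_{l_m}.$$
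At a point of $C$, these functionals give the total barycentric weight to the left of $I_m$, to the right of $I_m$, and in $I_m$, respectively. For $h\in Y$ define $Q_m(h)=f_m(h)^2+g_m(h)^2$ and, for $m<N$,
$$\Delta_mh=(f_{m+1}-f_m)(h)\,(f_{m+1}+f_m)+(g_{m+1}-g_m)(h)\,(g_{m+1}+g_m)\in E^*.$$
Then $Q_0=0$ and $\langle\Delta_mh,h\rangle=Q_{m+1}(h)-Q_m(h)$.

For $x\in C$ and $m<N$, put
$$\rho_m(x)=\begin{cases}0,&\mu_m(x)\le\tau_m,\\ \eta\log(\mu_m(x)/\tau_m),&\tau_m<\mu_m(x)<\tau_{m+1},\\ 1,&\mu_m(x)\ge\tau_{m+1},\end{cases}$$
and define
$$\gamma_m(x)=\Big(1-\frac m{2N}\Big)\rho_m(x)^2,\qquad\gamma_N=0,\qquad Ax=\sum_{m=0}^{N-1}\gamma_m(x)\Delta_mx.$$
We have $\rho_0=1$. Since $\mu_{m+1}\le\mu_m$ on $C$, the inequality $\rho_{m+1}(x)>0$ forces $\rho_m(x)=1$. So $\gamma_m(x)$ is nonincreasing in $m$, and at most one index satisfies $0<\rho_m(x)<1$.

On a segment of $C$ with direction $h\in C-C$, the map $A$ is continuous and piecewise $C^1$. Put $P_m=\sum_{k<m}\Delta_k$. Summation by parts shows that the derivative at $x$ is
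$$\sum_{k=1}^N(\gamma_{k-1}-\gamma_k)P_kh+R.\tag{11}$$
Here $R=0$ unless $0<\rho_m<1$ for some $m\ge1$, in which case
$$R=2\Big(1-\frac m{2N}\Big)\eta\rho_m\,\frac{\mu_m(h)}{\mu_m(x)}\,\Delta_mx.$$

**Step 2.** We show that $A$ is $18\Lambda^2$-Lipschitz. Let $h=\sum_ia_ix_i$. The part of $P_mh$ involving the $f_k$ consists of two sums $\sum_{i\le l_m}a_iF_{\pi(i)}$ with $\pi$ nondecreasing: for $l_k<i\le l_{k+1}$, take $\pi(i)=l_k$ in one sum and $\pi(i)=l_{k+1}$ in the other. Likewise, the part involving the $g_k$ is $2g_m(h)F_n$ minus two sums $\sum_{i>r_m}a_iF_{\pi(i)}$ with $\pi$ nondecreasing.

Extend $\pi$ to all indices, by the value $n$ in the first case and by $0$ in the second. This adds a term of norm at most $2\Lambda^2\|h\|$. By Lemma 2.5(ii), each of the four original sums has norm at most $3\Lambda^2\|h\|$. Thus $\|P_m\|\le16\Lambda^2$.

For $x\in C$, the two scalar coefficients in $\Delta_mx$ are nonnegative, and their sum is at most $\mu_m(x)$. Hence $\|\Delta_mx\|\le4\Lambda\mu_m(x)$ and $\|R\|\le16\eta\Lambda^2\|h\|\le2\Lambda^2\|h\|$. Integration of (11) proves the claim.

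**Step 3.** We show that $A$ is monotone. Pairing (11) with $h$ gives
$$\sum_{k=1}^N(\gamma_{k-1}-\gamma_k)Q_k(h)+\langle R,h\rangle.$$
All terms of the sum are nonnegative, so we need only treat the case $0<\rho_m<1$. Write $Q_k=Q_k(h)$. The sum is then at least $Q_m/(2N)+\rho_m^2Q_{m+1}/2$.

Since $F_n(h)=0$, we have $|\mu_m(h)|=|f_m(h)+g_m(h)|\le\sqrt{2Q_m}$. The bound on the coefficients of $\Delta_mx$ gives $|\langle\Delta_mx,h\rangle|\le\mu_m(x)(\sqrt{Q_m}+\sqrt{Q_{m+1}})$. Therefore
$$|\langle R,h\rangle|\le3\eta Q_m+3\eta\rho_m\sqrt{Q_mQ_{m+1}}\le\Big(3\eta+\frac92\eta^2\Big)Q_m+\frac12\rho_m^2Q_{m+1}.$$
As $3\eta+9\eta^2/2\le1/(2N)$, the pairing is nonnegative. Integration along the segment proves monotonicity.

**Step 4.** We show that $G_A(x)\ge1/32$ whenever $x\in C$ and $\mu_N(x)\le\tau_0$. Let $v=x_t$, where $I_N=\{t\}$. All $f_m$ and $g_m$ vanish at $v$, so $Av=0$. At $u=(x+v)/2$ we have $\mu_m(u)\ge1/2$, and hence $\rho_m(u)=1$, for every $m<N$. Also $f_N(x)+g_N(x)\ge3/4$, so $Q_N(x)\ge1/4$. Thus
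$$\langle Au,x-u\rangle=\frac14\sum_{m=0}^{N-1}\Big(1-\frac m{2N}\Big)\big(Q_{m+1}(x)-Q_m(x)\big)\ge\frac18Q_N(x)\ge\frac1{32}.$$

**Step 5.** We show that the method is likely to return such a point. Choose each $I_m$ uniformly at random among its $b$ candidates, and fix the random seed of the method. We may assume that it evaluates $A$ at $z_1,\dots,z_{N-1}$ and returns $z_N$.

Call $m$ *good* if $\mu_m(z_m)\le\tau_0$. In that case $\rho_k(z_m)=0$ for $k\ge m$, so $Az_m$ is determined by $z_m$ and $I_0,\dots,I_m$. By induction, the event that $1,\dots,m-1$ are good is determined by $I_0,\dots,I_{m-1}$, and on this event so is $z_m$. The conditional expectation of $\mu_m(z_m)$ is then at most $1/b$.

By Markov's inequality, all $N$ indices are good with probability at least $1-N/(b\tau_0)\ge1/2$. Averaging over the seed, we find one chain of intervals for which $G_A(z_N)\ge1/32$ with probability at least $1/2$.

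Finally, rescale with $D=2$ and $L=18\Lambda^2$. The gap becomes at least $1/(2304\Lambda^2)\ge10^{-5}\lambda(E)^6$. □

**Theorem 3.3.** *A real Banach space $E$ is uniformly solvable if and only if $\lambda(E)=0$. In that case algorithm (5) provides the required methods.*

*Proof.* If $\lambda(E)=0$, choose $m$ with $\lambda_m(E)<\varepsilon/4$ and apply Theorem 3.1 with $\delta=\varepsilon/4$. If $\lambda(E)>0$, apply Theorem 3.2. □

We now drop uniformity and ask how small the gap can be made at all.

**Theorem 3.4.** *For every nonempty bounded closed convex subset $C$ of a real Banach space $E$,*
$$\sup_A\ \inf_{x\in C}G_A(x)=\omega(C),\tag{12}$$
*where $A$ ranges over the monotone $1$-Lipschitz maps $E\to E^*$. The supremum is unchanged if $A$ is restricted to affine maps with skew linear part. If $\operatorname{diam}C\le1$ and $\varepsilon>\omega(C)$, then (5) stops for every $A$ occurring in (12).*

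*Proof.* Both sides of (12) are homogeneous of degree two in $C$, so assume $\operatorname{diam}C\le1$.

**Step 1.** We prove the lower bound. Given $K$ and $v$ as in Definition 2.2, let $Ax=-Kx-K^*v$. This map is monotone and $1$-Lipschitz, and
$$\langle Ax,x-v\rangle=\langle K^*v,v\rangle,\quad\forall x\in E.\tag{13}$$
Since $K$ is skew, $\langle Au,x-u\rangle=\langle Ax,x-u\rangle$. Letting $u\in C$ tend weak\* to $v$ gives $G_A(x)\ge\langle K^*v,v\rangle$ for every $x\in C$.

By Theorem 3.1(i), it remains to show that $\omega(C)\ge\varepsilon$ whenever (5) never stops for some monotone $1$-Lipschitz $A:E\to E^*$. Fix such a run.

**Step 2.** We smooth $A$. All limits in $n$ and $j$ below are taken along one free ultrafilter. Let $v\in\widetilde C$ be the weak\* limit of $(x_n)_{n\ge1}$. Let $C'$ be the closed convex hull of this sequence and $Y$ its closed linear span. The cuts give $\langle Aw,w-v\rangle\ge\varepsilon$ on $\bigcup_nW_n$, and hence on its closure $C'$.

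Fix $\sigma>0$, and choose $\sigma_n>0$ with $\sum_n\sigma_n\|x_n\|\le\sigma$. Let $Z=\sum_n\sigma_nt_nx_n$, where the $t_n$ are independent and uniform on $[0,1]$. The map $\widehat Ax=\mathbb E\,A(x+Z)$ is monotone and $1$-Lipschitz, and
$$\psi(x):=\langle\widehat Ax,x-v\rangle\ge\varepsilon-\sigma,\quad\forall x\in C'.$$
With $Z_n=Z-\sigma_nt_nx_n$, the derivative of $\widehat A$ at $x$ in the direction $x_n$ exists in norm and equals
$$\sigma_n^{-1}\,\mathbb E\big[A(x+Z_n+\sigma_nx_n)-A(x+Z_n)\big].$$
It is continuous in $x$. Hence directional derivatives exist in norm along $\operatorname{span}\{x_n\}$ and are linear in the direction. The difference quotients are $1$-Lipschitz in the direction, so the same holds along $Y$.

**Step 3.** We differentiate at an approximate minimum. By Ekeland's variational principle there is $x\in C'$ with $\psi(y)\ge\psi(x)-\sigma\|y-x\|$ for all $y\in C'$. Let $B:Y\to E^*$ be the derivative of $\widehat A$ at $x$, and put $z_n=x_n-x$. Differentiation along the segment from $x$ to $x_n$ gives
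$$\langle Bz_n,x-v\rangle+\langle\widehat Ax,z_n\rangle\ge-\sigma.$$
The first term is $-\lim_j\langle Bz_n,z_j\rangle$, and the second tends to $-\psi(x)$. Therefore
$$\lim_n\lim_j\langle Bz_n,z_j\rangle\le2\sigma-\varepsilon.\tag{14}$$

**Step 4.** We discard the symmetric part. Extend $B$ to $E$ by Lemma 2.3, and define a skew operator $K$ of norm at most $1$ by $2\langle Ky,z\rangle=\langle By,z\rangle-\langle Bz,y\rangle$.

By monotonicity, the symmetric form $\langle(B-K)y,z\rangle$ is positive semidefinite on $Y$. Its iterated limit at $(z_n,z_j)$ is the squared norm of the weak limit of $(z_n)$ in the associated Hilbert space, so it is nonnegative. Thus (14) holds with $K$ in place of $B$. Since
$$\langle Kz_n,z_j\rangle=\langle Kx_n,x_j\rangle+\langle Kx,x_n-x_j\rangle,$$
we obtain $\langle K^*v,v\rangle=\lim_n\lim_j\langle Kx_n,x_j\rangle\le2\sigma-\varepsilon$. Using $-K$ and letting $\sigma\to0$, we conclude that $\omega(C)\ge\varepsilon$. □

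**Remark 3.5.** These results compare with earlier ones as follows.

– The theorem of [1] concerns strong convergence, without a rate, and includes fixed point constraints. Our results concern the gap for (1). Since the fixed point maps may be the identity, Theorem 3.2 also limits every method for the combined problem, whatever its inertial terms or Bregman function.

– The number $n_0(r)$ is a hypergraph Ramsey number, so our upper bound is of tower type. Where a strongly convex function is available, the bound of [15] is far better. The role of (5) is to cover every space in which a uniform bound exists.

– Kalton [12] used Ramsey's theorem to study uniformly continuous maps into reflexive spaces. Here identity (4) turns a homogeneous set into a linear operator, with no assumption on the target space.

– For operators defined on all of $E$, we have shown that $\kappa(E)=0$ is sufficient for a uniform bound. We do not claim that it is necessary.

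## 4. Examples

We use a theorem of James [10]: if $E$ is superreflexive and $\theta>0$, there is a bound on the length of sequences $y_1,\dots,y_m\in B_E$ with
$$\operatorname{dist}\big(\operatorname{conv}\{y_1,\dots,y_i\},\operatorname{conv}\{y_{i+1},\dots,y_m\}\big)\ge\theta,\quad1\le i<m.\tag{15}$$
Given (3) with $\theta>0$, put $\beta(y,z)=\frac12(\langle By,z\rangle-\langle Bz,y\rangle)$. Then $\beta(y_j,y_i)\ge\theta$ for $j>i$, and $\beta(y_j,y_i)\le0$ for $j\le i$.

**Example 4.1.** *If $E$ is superreflexive, then $\lambda(E)=0$.* Indeed, the functionals $\beta(\cdot,y_i)$ show that (3) implies (15).

**Example 4.2.** *If $E$ has type 2, then $\lambda(E)=0$.* The space $Y=\operatorname{span}\{y_i\}$ has type 2 and $Y^*$ has cotype 2, with constants controlled by $E$. Kwapień's theorem (see [18]) says that operators from a type 2 space to a cotype 2 space factor through a Hilbert space, with a bound depending on these constants. So $\beta(y,z)=(Uy,Vz)$ on $Y$, where $U,V$ take values in a Hilbert space and $\|U\|,\|V\|\le c=c(E)$. The vectors $Uy_i/c$ satisfy (15) with $\theta/c^2$ in place of $\theta$. Hence $m$ is bounded in terms of $\theta$ and $c$.

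**Example 4.3.** *If $E$ is $c_0$, $L_\infty$, a space of continuous functions on a compact set, or a $C^*$-algebra regarded as a real space, then $\kappa(E)=0$.* By Grothendieck's theorem and its noncommutative version [9, 18], bounded bilinear forms on $E$ factor through a Hilbert space with a universal constant. (For a real form on a $C^*$-algebra, split both arguments into self-adjoint parts and complexify.) The argument of Example 4.2 now applies whenever $B$ is defined on $E$.

**Example 4.4.** *If $E$ contains $2$-isomorphic copies of $\ell_1^m$ for all $m$, then $\lambda(E)\ge1/4$.* Take $y_i\in B_E$ with $\|\sum_ia_iy_i\|\ge\|a\|_1/2$. By the Hahn–Banach theorem there are $f_j\in B_{E^*}$ with $f_j(y_i)=\frac12\operatorname{sign}(j-i)$. The operator given by $By_j=f_j/2$ has norm at most $1$ and satisfies (3) with $\theta=1/4$.

In particular, $\kappa(c_0)=0<\lambda(c_0)$. So in $c_0$ a uniform bound exists for operators defined on the whole space, but not for operators defined only on $C$.

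## 5. Corollaries

We close with three consequences.

**Corollary 5.1.** *Let $E$ be superreflexive or of type 2, and let $0<\varepsilon\le1$. There is $N=N(E,\varepsilon)$ with the following property. For every $C$ of diameter at most $D$ and every monotone $L$-Lipschitz $A:C\to E^*$, algorithm (5), after rescaling, finds within $N$ evaluations a point $x\in C$ with*
$$\langle Ax,u-x\rangle\ge-\varepsilon LD^2,\quad\forall u\in C.$$
*The same holds in the spaces of Example 4.3 if $A$ is defined and $L$-Lipschitz on $E$.*

*Proof.* Rescale to $L=D=1$. Theorem 3.1 and Examples 4.1–4.3 give a point of gap at most $\varepsilon^2/4$. Apply (2) with $t=\varepsilon/2$. □

**Corollary 5.2.** *Reflexivity is neither necessary nor sufficient for uniform solvability.*

*Proof.* James [11] constructed a nonreflexive space of type 2. It is uniformly solvable by Theorem 3.3 and Example 4.2. The reflexive space $(\bigoplus_m\ell_1^m)_{\ell_2}$ is not uniformly solvable, by Theorem 3.3 and Example 4.4. □

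A continuous monotone map $A:E\to E^*$ is maximal monotone. By a theorem of Marques Alves and Svaiter [14], it is of Gossez type (D) if and only if
$$\inf_{x\in E}\langle Ax-x^*,x-v\rangle\le0,\quad\forall v\in E^{**},\ x^*\in E^*.\tag{16}$$

**Corollary 5.3.** *For a real Banach space $E$, the following are equivalent.*

*(i) Every skew operator $E\to E^*$ is weakly compact.*

*(ii) For every monotone Lipschitz $A:E\to E^*$, every nonempty bounded closed convex $C$ and every $\varepsilon>0$, there is $x\in C$ with $\langle Ax,u-x\rangle\ge-\varepsilon$ for all $u\in C$.*

*(iii) Every monotone Lipschitz map $E\to E^*$ is of type (D).*

*Proof.* We first check, as in [2], that (i) is equivalent to $\omega(B_E)=0$. Let $K$ be skew and $v\in E^{**}$. The restriction of $K^{**}v$ to $E$ is $-K^*v$. By Gantmacher's theorem, $K$ is weakly compact exactly when $K^{**}$ takes values in $E^*$. This holds exactly when $\langle K^*w,v\rangle=-\langle K^*v,w\rangle$ for all $v,w\in E^{**}$. By polarization, that is equivalent to $\langle K^*v,v\rangle=0$ for all $v$.

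By scaling, $\omega(B_E)=0$ if and only if $\omega(C)=0$ for every $C$. The equivalence of (i) and (ii) now follows from (12) and (2). If (i) fails, then (13) provides an affine map violating (16), so (iii) implies (i).

Assume (i), and fix $A$, $v$, $x^*$ and $\varepsilon>0$. Let $C$ be a ball about $0$ of radius greater than $\|v\|$. After rescaling, Theorem 3.4 shows that (5) stops for $A-x^*$ on $C$. We thus obtain (6) for this operator. By Goldstine's theorem, (6) also holds at $u=v$. Hence $\langle Aw-x^*,w-v\rangle\le\varepsilon$ for some $w$, which proves (16). □

Operators that factor through a Hilbert space are weakly compact, so Corollary 5.3 applies to all the spaces of Examples 4.2 and 4.3. Statement (iii) cannot be extended to all maximal monotone operators, since $c_0$ carries one that is not of type (D) [6].
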